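\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tu}{\mathrm{Tu}(\delta,\Gamma)}
\newcommand{\Mh}{\widehat M}

\title{Robust Streaming PCA: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit streaming principal component analysis with a slowly drifting
covariance. Bienstock, Jeong, Shukla and Yun showed that the minimax error
scales as the cube root of the drift and that the noisy power method attains
it up to logarithms. We give short proofs of both halves of this result.
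Convergence follows from a one-step inequality for a scalar potential, and the
lower bound from guessing the signs of one rotating vector. The same argument
covers Oja's algorithm and removes a factor $p^{1/3}$ from its known error
bound in dimension $p$.
\end{abstract}

\section{Introduction}

A streaming algorithm for principal component analysis (PCA) improves its
estimate by averaging over past observations. If the covariance moves, old
observations become misleading, and there is a limit to what averaging can
achieve. Bienstock, Jeong, Shukla and Yun~\cite{BJSY} determined this limit in
the spiked model
\begin{equation}\label{eq:model}
x_t=\Sigma_t^{1/2}z_t,\qquad \Sigma_t=A_tA_t^\top+\sigma^2I,\qquad
t=1,\dots,T.
\end{equation}
Here $A_t\in\R^{p\times k}$ with $p>2k$. The coordinates $z_{t,i}$ are
independent, with mean $0$, variance $1$ and sub-Gaussian norm at most an
absolute constant $\kappa$, large enough to allow the standard Gaussian. The
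covariance moves by at most $\Gamma$ per step, and the task is to estimate the
column space of $A_T$.

The main result of~\cite{BJSY} is that the best possible error levels off at
order $(p\Gamma)^{1/3}$, the other parameters being fixed, and that the noisy
power method reaches this level. The hard part is convergence from a random
start. The initial overlap with the signal can be much smaller than the
perturbation in a single step, so the angle between the iterate and the target
need not decrease. The proof in~\cite{BJSY} gets around this by constructing
two auxiliary sequences of subspaces, one forward and one backward in time.

We show that no construction is needed. An explicit function of the
\emph{unnormalized} iterate obeys a linear recursion at every step, however
small the overlap. This leads to the following contributions.

\begin{enumerate}
\item (Lower bound; Section~\ref{sec:lower}) We prove the minimax lower bound
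for every $k$ by moving one column of $A_t$ (Theorem~\ref{thm:lower}). The
proof uses no volume estimates, packings or geodesics on the Grassmannian, and
it replaces Fano's inequality by a two-point test.

\item (Algorithm analysis; Section~\ref{sec:upper}) One inequality,
\eqref{eq:key} below, gives the general convergence theorem
of~\cite[Appendix~E]{BJSY} with the same error floor and the same contraction
factor (Theorem~\ref{thm:amp}). One concentration lemma then gives the
guarantees for both the noisy power method (Theorem~\ref{thm:npm}) and Oja's
algorithm (Theorem~\ref{thm:oja}). The two algorithms obtain the same rate,
which answers a question left open in~\cite[Section~5.2]{BJSY}.
\end{enumerate}

Our statements spell out two points that appear only in the proofs
of~\cite{BJSY}. The worst case in the lower bound ranges over the admissible
noise laws, and the transient term $0.7^{T/B}$ in the upper bounds requires
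logarithmically many blocks. Appendix~\ref{app:discussion} shows that the
lower bound and the power-method bound, respectively, are false without them.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $s_i(M)$ for the
$i$-th largest singular value, and $P_U$ for the orthogonal projector onto
$U$. The angle between a nonzero vector and a subspace is
$\angle(x,U)\in[0,\pi/2]$. Subspaces of equal dimension are compared by
\[
d(U,U')=\|P_U-P_{U'}\|=\max_{0\ne x\in U'}\sin\angle(x,U).
\]
Constants $C$, and those hidden in $\lesssim$, are absolute unless stated
otherwise. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of
$\log(pT)$.

\section{Related work}

\textbf{Streaming PCA.}
Hardt and Price~\cite{HP} analyze the noisy power method for a fixed target,
assuming that the noise is small compared with the initial overlap. Stationary
guarantees for Oja's algorithm~\cite{Oja} include~\cite{Jain,HNW,Gu}. Luo et
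al.~\cite{Luo} allow drift but bound dynamic regret. For the subspace error in
model~\eqref{eq:model}, the only earlier proof we know is that
of~\cite{BJSY}. We keep several of its ideas: postponing the rotation in the
hard instance, comparing each block with its last covariance, and treating
both algorithms as perturbed power iterations. The factors $\lambda_\pm$
below are its signal floor and complement ceiling.

\textbf{Invariant cones.}
Cone conditions and indefinite Lyapunov functions are classical ways to
separate the growth rates of a matrix product~\cite{Lew,Woj,BG}. Our potential
belongs to this tradition. It is chosen so that both a rotation of the target
and an additive perturbation can be handled in one line. Applying the whole
product at once to an independent Gaussian start is also
standard~\cite{HMT,Jain}.

\textbf{Statistical tools.}
Our lower bound is an instance of Assouad's method~\cite{Yu}. Reduction to a
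single spike is familiar from the stationary problem~\cite{CMW}. Kathuria,
Mukherjee and Srivastava~\cite{KMS} control random matrix products through a
matrix martingale. We follow that approach and stop the martingale, which
makes the bound depend on the matrix variance. The product inequality
of~\cite{HNTW}, in the form used in~\cite{BJSY}, depends on a uniform bound
for the factors.

\section{Mathematical framework}

\begin{definition}[\cite{BJSY}]
Fix $\delta>\Gamma\ge0$ and $\mu\ge1$. A sequence $(A_t)_{t=1}^T$ belongs to
the temporal uncertainty set $\Tu$ if, at all times,
\[
\delta\le s_k(A_tA_t^\top)\le s_1(A_tA_t^\top)\le\mu\delta,
\qquad \|A_tA_t^\top-A_{t-1}A_{t-1}^\top\|\le\Gamma .
\]
\end{definition}

Put $U_t=\ran(A_t)$. An estimator outputs a $k$-dimensional subspace
$\widehat U$ and incurs the error $d(U_T,\widehat U)$. The lower bound is
expressed through
\[
\gamma=\frac{\Gamma}{\delta},\qquad
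\nu=\frac{p\sigma^2(\sigma^2+\delta)}{\delta^2},
\]
and the upper bounds through
\[
s=\mu\delta+\sigma^2,\qquad r=k\mu\delta+p\sigma^2,\qquad
\V=rs,\qquad g=\log(2pT^2).
\]
Thus $\|\Sigma_t\|\le s$, $\tr\Sigma_t\le r$ and $\delta\le s\le r\le ps$.

The target moves at speed at most $\gamma$:
\begin{equation}\label{eq:drift}
d(U_{t'},U_t)\le|t-t'|\,\gamma .
\end{equation}
Indeed, a unit vector of $U_t$ equals $A_tA_t^\top w$ for some
$\|w\|\le1/\delta$, so it lies within $|t-t'|\Gamma/\delta$ of
$A_{t'}A_{t'}^\top w\in U_{t'}$.

\section{Minimax lower bound}\label{sec:lower}

The first result is~\cite[Theorem~1]{BJSY}. The estimator may be randomized
and may use unlimited memory.

\begin{theorem}[Lower bound]\label{thm:lower}
For every estimator there is an instance of model~\eqref{eq:model} with
$(A_t)\in\Tu$ on which
\[
\E\,d(U_T,\widehat U)\ \ge\ \frac1{40}
\min\Bigl\{1,\ (\gamma\nu)^{1/3}+(\nu/T)^{1/2}\Bigr\}.
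\]
If $\nu\ge\gamma^2$, and in particular if $p\sigma^2\ge\delta$, the noise can
be taken Gaussian.
\end{theorem}

The hard instance tilts one column of $A_t$ by an angle $\theta$ toward a
random sign vector, as late as the drift budget allows. The tilt is visible
for about $n=\min\{T,1+\theta/\gamma\}$ steps. Flipping one sign therefore
changes the law of the stream by $O(n\theta^2/\nu)$ in Kullback--Leibler
divergence. When this is small, a constant fraction of the signs are guessed
wrongly, and the error is of order $\theta$. Appendix~\ref{app:lower} contains
the proof.

\section{Convergence analysis}\label{sec:upper}

Both algorithms start from a $p\times k$ standard Gaussian matrix $G$,
independent of the data. They repeatedly multiply the current iterate by a
matrix and orthonormalize its columns. Orthonormalization preserves column
spaces, so the output is $\ran(FG)$, where $F$ is the product of the
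multipliers. For an averaging length $B$, both errors are governed by
\[
\Delta(B)=\frac1\delta\Bigl(\sqrt{\frac{\V g}{B}}+B\Gamma\Bigr).
\]
Its first term comes from the following lemma, proved in
Appendix~\ref{app:conc}. Write $X_t=x_tx_t^\top-\Sigma_t$.

\begin{lemma}[Block concentration]\label{lem:conc}
Let $J$ be an interval of $n\ge\V g/\delta^2$ time steps. For $t\in J$, let
$Q_t,R_t$ be $p\times p$ matrices of norm at most $1$ that are determined by
$x_1,\dots,x_{t-1}$. With probability at least $1-T^{-2}$,
\[
\max_{j\in J}\Bigl\|\sum_{t\in J,\ t\le j}Q_tX_tR_t\Bigr\|
\le C\sqrt{n\V g}.
\]
\end{lemma}

\subsection{Noisy power method}

With block size $B$, the method multiplies successively by
\[
\Mh_\ell=\frac1B\sum_{t=(\ell-1)B+1}^{\ell B}x_tx_t^\top,
\qquad \ell=1,\dots,L=\lfloor T/B\rfloor .
\]

\begin{theorem}[Noisy power method]\label{thm:npm}
Let $(A_t)\in\Tu$ and $\delta\ge\frac35\sigma^2$. For every integer $B\ge1$,
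with probability at least $1-2/T$,
\begin{equation}\label{eq:upper}
d(U_T,\widehat U)\le C\Delta(B)+5T\sqrt{pk}\,(2/3)^{T/B}.
\end{equation}
\end{theorem}

To recover~\cite[Theorem~3]{BJSY}, which assumes
$\delta\ge\frac{12}{17}\sigma^2$, let $\Gamma>0$ and set
$B_*=(\V g/\Gamma^2)^{1/3}\ge1$. Then
$\Delta(aB_*)=(a^{-1/2}+a)(\Gamma\V g)^{1/3}/\delta$. Once
\begin{equation}\label{eq:burn}
T/B\ge21\log(pT),
\end{equation}
we have $T\sqrt{pk}\le1.05^{T/B}$. Hence any $B=\tilde\Theta(B_*)$
satisfying~\eqref{eq:burn} gives
\begin{equation}\label{eq:rate}
d(U_T,\widehat U)=\tilde O\Bigl(
\frac{\Gamma^{1/3}(\mu\delta+\sigma^2)^{1/3}(k\mu\delta+p\sigma^2)^{1/3}}
{\delta}+0.7^{T/B}\Bigr).
\end{equation}
Under~\eqref{eq:burn} we also have $0.7^{T/B}\le1/T\le\Delta(B)$, so the
expected error is $O(\Delta(B))$. If $\mu\lesssim1$,
$k\delta\lesssim p\sigma^2$ and $B=\lceil B_*\rceil$, this is
$O((\gamma\nu g)^{1/3})$. It matches Theorem~\ref{thm:lower} up to the factor
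$g^{1/3}$.

\paragraph{Proof sketch.}
Let $E_\ell$ be the target at the end of block $\ell$, and let $\epsilon$ be
the desired accuracy. Consider
\[
h_\ell(x)=\|x\|\sin\bigl(\angle(x,E_\ell)-\arcsin\epsilon\bigr),
\]
the signed distance from $x$ to the boundary of a narrow cone around $E_\ell$.
We show that every vector $x$ satisfies
\begin{equation}\label{eq:key}
h_\ell(\Mh_\ell x)\le\lambda_-\,h_{\ell-1}(x),
\end{equation}
where $\lambda_-$ is close to $\sigma^2$. Outside the cone, this says that the
distance to the cone is multiplied by at most $\lambda_-$. Inside, it says
that a vector never leaves, so its length is multiplied by at least some
$\lambda_+$ close to $\sigma^2+\delta$. Thus $s_k(F)\ge\lambda_+^L$, and a
Gaussian start inherits this growth up to a polynomial factor. After
normalization, the distance to the cone decays like
$(\lambda_-/\lambda_+)^L$. The details are in Appendices~\ref{app:amp}
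and~\ref{app:npm}.

\subsection{Oja's algorithm}

With learning rate $\zeta$, Oja's algorithm multiplies by
$I+\zeta x_tx_t^\top$ at each time $t$.

\begin{theorem}[Oja's algorithm]\label{thm:oja}
Let $(A_t)\in\Tu$, $\delta\ge\frac12$ and $s\le\bar s$. For every $\zeta>0$,
with probability at least $1-2/T$, the output satisfies~\eqref{eq:upper} with
$B=1/\zeta$ and a constant $C$ depending only on $\bar s$.
\end{theorem}

These hypotheses follow from those of~\cite[Theorem~5]{BJSY}, which include
$\delta>\log(29/17)$ and $\mu,\delta,\sigma^2=O(1)$. Since $\V\le ps^2$, the
choice $1/\zeta=\tilde\Theta((ps/\Gamma)^{2/3})$ made there gives the error
floor $\tilde O((ps)^{2/3}\Gamma^{1/3}/\delta)$ stated there. The choice
$1/\zeta=B_*$ gives the floor in~\eqref{eq:rate}, which saves a factor
$p^{1/3}$. The proof, in Appendix~\ref{app:oja}, groups about $1/\zeta$
updates into one multiplier and applies Lemma~\ref{lem:conc} to their product.

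\section{Conclusion}

The cube-root rate for streaming PCA under drift rests on two short
arguments: a sign-guessing problem for the lower bound, and the
inequality~\eqref{eq:key} for the upper bound. With a variance-based estimate
for each block, the same inequality puts Oja's algorithm on a par with the
noisy power method. We do not settle the question, raised in~\cite{BJSY}, of
whether the dependence on $\mu$ is necessary.

\appendix

\section{Technical preliminaries}

Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we quote
three standard facts.

\begin{enumerate}
\item[(F1)] \emph{Sub-Gaussian sums}~\cite[Sections~2.6--2.7]{Ver}.
Let $\|Y\|_{\psi_1}=\inf\{a>0:\E e^{|Y|/a}\le2\}$. This is a norm, and
$\E Y^4\lesssim\|Y\|_{\psi_1}^4$. For $z_t$ as in~\eqref{eq:model} and fixed
$w$, we have $\|\langle z_t,w\rangle^2\|_{\psi_1}\lesssim\|w\|^2$.

\item[(F2)] \emph{Matrix Chernoff bound}~\cite[Theorem~2.3]{Tropp}.
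Let $H_1,\dots,H_n$ be adapted symmetric $q\times q$ matrices, and let
$\E_{t-1}$ denote expectation given the past. If
$\E_{t-1}e^{\theta H_t}\preceq e^aI$ for all $t$, where $\theta>0$ and
$a\ge0$, then
\[
\Prob\Bigl[\max_{j\le n}\lambda_{\max}(H_1+\dots+H_j)\ge y\Bigr]
\le q\,e^{-\theta y+na}.
\]

\item[(F3)] \emph{Gaussian matrices.}
A standard Gaussian $k\times k$ matrix $G_1$ satisfies
$\Prob[\|G_1^{-1}\|\ge y]\le\sqrt k/y$ (\cite{Ede}; see
\cite[Theorem~3.4]{SST}). A standard Gaussian $m\times k$ matrix $G_2$
satisfies $\E\|G_2\|\le\sqrt m+\sqrt k$~\cite[Theorem~7.3.1]{Ver}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lower}: minimax lower bound}
\label{app:lower}

We may assume $\nu>0$. All our instances have the form
$A_t=\sqrt\delta\,[e_1,\dots,e_{k-1},v_t]$, with $v_t$ a unit vector
orthogonal to $e_1,\dots,e_{k-1}$. Such a sequence is in $\Tu$ when the angle
between consecutive $v_t$ has sine at most $\gamma$.

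\paragraph{The case $\nu\ge\gamma^2$.}
Use Gaussian noise. Put $m=p-k\ge p/2$ and
\[
\rho=\min\bigl\{1,\max\{(\gamma\nu)^{1/3},(\nu/T)^{1/2}\}\bigr\},\qquad
\theta=\rho/4,\qquad \theta_t=\max\{0,\theta-(T-t)\gamma\}.
\]
Draw $\omega$ uniformly from $\{\pm1\}^m$ and let
\[
v_t=\cos\theta_t\,e_k+\frac{\sin\theta_t}{\sqrt m}\sum_{j=1}^m\omega_je_{k+j}.
\]
Consecutive angles differ by at most $\gamma$, so the sequence is in $\Tu$.
Moreover $\sum_t\theta_t^2\le\nu/8$. This is immediate if $\rho^2\le\nu/T$.
Otherwise $\rho\le(\gamma\nu)^{1/3}\le\sqrt\nu$, and the sum is at most
$\theta^2(1+\theta/\gamma)\le\nu/16+\nu/64$.

Flip one sign, and mark the resulting objects by primes. The covariances
$\Sigma_t,\Sigma_t'$ have equal determinants, and
$(\Sigma'_t)^{-1}=\sigma^{-2}(I-\frac{\delta}{\sigma^2+\delta}P_{U'_t})$.
Also $\langle v_t,v_t'\rangle=1-2\sin^2\theta_t/m$. The divergence between the
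two streams is therefore
\[
\frac12\sum_t\tr\bigl((\Sigma_t')^{-1}(\Sigma_t-\Sigma_t')\bigr)
=\frac{p}{2\nu}\sum_t\bigl(1-\langle v_t,v_t'\rangle^2\bigr)
\le\frac{2p}{\nu m}\sum_t\theta_t^2\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. So
any guess of $\omega_j$ is wrong with probability at least $1/4$, even when
the other signs are known.

The $(k+j,k)$ entry of $P_{U_T}$ is $\omega_j\sin\theta\cos\theta/\sqrt m$.
Guess $\omega_j$ by the sign of the same entry of $P_{\widehat U}$, breaking
ties arbitrarily, and let $f\in[0,1]$ be the fraction of wrong guesses. Then
\[
d(U_T,\widehat U)\ge\|(P_{U_T}-P_{\widehat U})e_k\|
\ge\sqrt f\,\sin\theta\cos\theta\ge\tfrac12f\sin(\rho/2).
\]
Since $\E f\ge1/4$, some $\omega$ has expected error at least
$\frac18\sin(\rho/2)\ge\rho/20$. This implies the stated bound.

\paragraph{The case $\nu<\gamma^2$.}
Now $(\gamma\nu)^{1/3}+(\nu/T)^{1/2}\le2\gamma$, and one step of drift
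suffices. Let each $z_{t,i}$ equal $0$ with probability $1/2$ and $\pm\sqrt2$
with probability $1/4$ each. This law has smaller sub-Gaussian norm than the
standard Gaussian. Take $v_t=e_k$ for $t<T$, and let $v_T$ be either $e_k$ or
$\sqrt{1-\gamma^2}\,e_k+\gamma e_{k+1}$. Run the two instances with the same
randomness. Because
\[
\Sigma_T^{1/2}=\sigma I+(\sqrt{\sigma^2+\delta}-\sigma)P_{U_T},
\]
the streams coincide when $z_{T,k}=z_{T,k+1}=0$, an event of probability
$1/4$. On this event the two errors sum to at least $\gamma$, the distance
between the targets. Hence one instance has expected error at least
$\gamma/8$. \qed

\section{Proof of Lemma~\ref{lem:conc}: block concentration}\label{app:conc}

By (F1), $\|\langle x_t,v\rangle^2\|_{\psi_1}\lesssim v^\top\Sigma_tv$.
Summing over an orthonormal basis gives
$\bigl\|\|x_t\|^2\bigr\|_{\psi_1}\lesssim r$. For $\|v\|\le1$ we have
$\|X_t\|\le\|x_t\|^2+s$ and $\|X_tv\|\le\|x_t\|\,|\langle x_t,v\rangle|+s$.
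Consequently, for a small absolute constant $c>0$,
\begin{equation}\label{eq:moments}
\E e^{2c\|X_t\|/r}\le2,\qquad
\E\|X_tv\|^4\lesssim
\bigl(\E\|x_t\|^8\,\E\langle x_t,v\rangle^8\bigr)^{1/2}+s^4\lesssim\V^2 .
\end{equation}

Consider the symmetric matrices
\[
H_t=\begin{pmatrix}0&Q_tX_tR_t\\(Q_tX_tR_t)^\top&0\end{pmatrix}.
\]
The norms we must bound are the largest eigenvalues of their partial sums. We
have $\E_{t-1}H_t=0$ and $\|H_t\|\le\|X_t\|$. For a unit vector $w=(w_1,w_2)$,
we also have $\|H_tw\|\le\|X_tR_tw_2\|+\|X_tQ_t^\top w_1\|$. The inequality
$e^y\le1+y+y^2e^{|y|}$, Cauchy--Schwarz and~\eqref{eq:moments} now give, for
$0<\theta\le c/r$,
\[
w^\top(\E_{t-1}e^{\theta H_t})w
\le1+\theta^2\,\E_{t-1}\bigl[e^{\theta\|X_t\|}\|H_tw\|^2\bigr]
\le e^{C'\theta^2\V}.
\]
Take $\theta=c\sqrt{g/(n\V)}$. The assumption on $n$ gives
$\theta\le c\delta/\V\le c/r$. By (F2) with $y=(C'c+1/c)\sqrt{n\V g}$, the
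failure probability is at most $2pe^{-g}=T^{-2}$. \qed

\section{Amplification by one potential}\label{app:amp}

In this appendix the matrices are fixed and only the start $G$ is random. The
numbers $\delta>0$ and $\sigma^2\ge0$ need not be those of the model.

\begin{theorem}[Perturbed power iteration]\label{thm:amp}
Let $M_1,\dots,M_L$ be positive semidefinite, with
$s_k(M_\ell)\ge\sigma^2+\delta$ and $s_{k+1}(M_\ell)\le\sigma^2$. Suppose
their leading $k$-dimensional eigenspaces satisfy
$d(E_\ell,E_{\ell-1})\le\eta$. Let $\Mh_\ell$ be any matrices with
$\|\Mh_\ell-M_\ell\|\le\Lambda$, and put $F=\Mh_L\cdots\Mh_1$. Assume
\[
0<\epsilon:=4\Lambda/\delta\le\tfrac14,\qquad \eta\le\epsilon/5,\qquad
\delta\ge\tfrac35\sigma^2,
\]
and define
\[
u=\epsilon+\eta,\quad c=\sqrt{1-u^2},\quad
\lambda_-=\frac{\sigma^2+\Lambda}{c},\quad
\lambda_+=c(\sigma^2+\delta)-\Lambda,\quad
\beta=\frac{\lambda_+}{\lambda_-}.
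\]
For every $\tau\ge1$, with probability at least $1-1/\tau$, the matrix $FG$
has rank $k$ and
\[
d(E_L,\ran(FG))\le\epsilon+3\tau\sqrt{pk}\,\beta^{-L}.
\]
If $\epsilon\le1/10$, then $\beta\ge3/2$.
\end{theorem}

\begin{proof}
Since $u\le1.2\epsilon\le0.3$, we have $c\ge0.95$. Hence $\lambda_+>0$ and,
using $\sigma^2\le\frac53\delta$,
\begin{equation}\label{eq:margin}
u\lambda_-\le1.3\,\epsilon\,(\sigma^2+\tfrac1{16}\delta)
\le\epsilon(\sigma^2+\tfrac34\delta)=\epsilon(\sigma^2+\delta)-\Lambda .
\end{equation}
Set $E_0=E_1$, $\alpha=\arcsin\epsilon$ and
\[
h_\ell(x)=\cos\alpha\,\|P_{E_\ell^\perp}x\|-\sin\alpha\,\|P_{E_\ell}x\|
=\|x\|\sin\bigl(\angle(x,E_\ell)-\alpha\bigr).
\]
By Cauchy--Schwarz, $h_\ell$ is $1$-Lipschitz.

\textbf{Step 1: the one-step inequality.}
Fix $x\ne0$ and write $a=\|P_{E_\ell}x\|$, $b=\|P_{E_\ell^\perp}x\|$. The
triangle inequality for angles gives
$\angle(x,E_\ell)\le\angle(x,E_{\ell-1})+\arcsin\eta$, and convexity of
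$\arcsin$ on $[0,1]$ gives $\alpha+\arcsin\eta\le\arcsin u$. As sine increases
on $[-\pi/2,\pi/2]$,
\begin{equation}\label{eq:rotate}
cb-ua=\|x\|\sin\bigl(\angle(x,E_\ell)-\arcsin u\bigr)\le h_{\ell-1}(x).
\end{equation}
The matrix $M_\ell$ preserves $E_\ell$ and $E_\ell^\perp$. The Lipschitz
bound, \eqref{eq:margin} and~\eqref{eq:rotate} therefore yield
\begin{align*}
h_\ell(\Mh_\ell x)\le h_\ell(M_\ell x)+\Lambda\|x\|
&\le\sigma^2b-\epsilon(\sigma^2+\delta)a+\Lambda(a+b)\\
&\le\lambda_-(cb-ua)\le\lambda_-h_{\ell-1}(x).
\end{align*}
This is~\eqref{eq:key}. Iterating it gives $h_L(Fx)\le\lambda_-^L\|x\|$ for
all $x$.

\textbf{Step 2: growth.}
If $h_{\ell-1}(x)\le0$, then~\eqref{eq:rotate} gives $cb\le ua$, that is,
$a\ge c\|x\|$. So
$\|\Mh_\ell x\|\ge(\sigma^2+\delta)a-\Lambda\|x\|\ge\lambda_+\|x\|$. A vector
of $E_0$ has $h_0\le0$, and by~\eqref{eq:key} the potential of its successive
images stays nonpositive. Thus $\|Fx\|\ge\lambda_+^L\|x\|$ on the
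$k$-dimensional space $E_0$, and $s_k(F)\ge\lambda_+^L$.

\textbf{Step 3: the random start.}
Express $G$ in the basis of right singular vectors of $F$. Let $G_1$ be its
first $k$ rows and $G_2$ the rest; these are independent standard Gaussian
matrices. Conditioning on $G_2$ and using (F3),
\[
\Prob\bigl[\|G_2\|\,\|G_1^{-1}\|\ge2\tau\sqrt{pk}\bigr]
\le\frac{\E\|G_2\|}{2\tau\sqrt p}\le\frac1\tau .
\]
Outside this event, every $x=Gw$ satisfies
\[
\|x\|\le(1+\|G_2\|\,\|G_1^{-1}\|)\,\|G_1w\|
\le3\tau\sqrt{pk}\,\lambda_+^{-L}\|Fx\|.
\]
So $FG$ has rank $k$. By Step~1, the angle $\varphi$ between $E_L$ and any
nonzero $Fx\in\ran(FG)$ obeys
\[
\sin(\varphi-\alpha)=\frac{h_L(Fx)}{\|Fx\|}\le3\tau\sqrt{pk}\,\beta^{-L}.
\]
The distance bound follows from
$\sin\varphi\le\sin\alpha+\max\{0,\sin(\varphi-\alpha)\}$.

Finally, if $\epsilon\le1/10$, then $c^2\ge0.98$ and $\Lambda\le\delta/40$.
With $\sigma^2\le\frac53\delta$ this gives
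\[
\beta\ge\frac{0.98(\sigma^2+\delta)-\delta/40}{\sigma^2+\delta/40}
\ge\frac32 . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:npm}: noisy power method}\label{app:npm}

Since $d\le1$, the bound~\eqref{eq:upper} is trivial unless $T\ge B$ and
$\Delta(B)\le1/C$. By choosing $C$ large we may therefore assume, for a
constant $c_0$ as small as we like, that
\begin{equation}\label{eq:wlog}
T\ge B,\qquad\Delta(B)\le c_0,\qquad\text{and hence}\qquad
B\ge c_0^{-2}\,\V g/\delta^2\ge c_0^{-2}.
\end{equation}
Put $M_\ell=\Sigma_{\ell B}$. Every covariance in block $\ell$ is within
$B\Gamma$ of $M_\ell$. Apply Lemma~\ref{lem:conc} with $Q_t=R_t=I$ to each
block. With probability at least $1-1/T$,
\[
\|\Mh_\ell-M_\ell\|\le\Lambda:=C_1\delta\,\Delta(B)\qquad\text{for all }\ell,
\]
where $C_1\ge2$ is absolute. By~\eqref{eq:drift} we may take
$\eta=\Delta(B)$. Then $\epsilon=4C_1\Delta(B)$ lies between $5\eta$ and
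$1/10$. Condition on the data and apply Theorem~\ref{thm:amp} with $\tau=T$.
Except with a further probability $1/T$,
\[
d(U_{LB},\widehat U)\le4C_1\Delta(B)+3T\sqrt{pk}\,(2/3)^L .
\]
Since $L>T/B-1$, and $d(U_T,U_{LB})\le\Delta(B)$ by~\eqref{eq:drift}, the
theorem follows. \qed

\section{Proof of Theorem~\ref{thm:oja}: Oja's algorithm}\label{app:oja}

Here constants may depend on $\bar s$. Put $B=1/\zeta$ and
assume~\eqref{eq:wlog} as before. Split the stream into
$L=\lfloor T/B\rfloor$ consecutive blocks whose lengths differ by at most one.
Each length $n$ lies in $[B-1,3B]$.

\paragraph{One block.}
Index the times of a block by $1,\dots,n$. Starting from $Z_0=N_0=I$, set
\[
Z_t=(I+\zeta x_tx_t^\top)Z_{t-1},\qquad N_t=(I+\zeta\Sigma_t)N_{t-1}.
\]
Then $\|N_t^{-1}\|\le1$ and $\|N_t\|\le K:=e^{3\bar s}$. Telescoping gives
\begin{equation}\label{eq:mart}
N_j^{-1}Z_j-I=\zeta\sum_{t\le j}N_t^{-1}X_tZ_{t-1}.
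\end{equation}
Apply Lemma~\ref{lem:conc} with $Q_t=N_t^{-1}$, taking $R_t=Z_{t-1}/(2K)$ if
$\|Z_{t-1}\|\le2K$ and $R_t=0$ otherwise. With probability at least
$1-T^{-2}$, all partial sums of $2K\zeta\sum_tQ_tX_tR_t$ have norm at most
\[
\xi:=2K\zeta\,C\sqrt{n\V g}\lesssim\Delta(B),
\]
where $C$ is the constant of that lemma. For small $c_0$ we have $\xi\le1$. If
$\|Z_t\|\le2K$ for all $t<j$, the $j$-th partial sum equals~\eqref{eq:mart}.
Then $\|Z_j-N_j\|\le K\xi$, and so $\|Z_j\|\le2K$. By induction,
$\|Z_n-N_n\|\le K\xi$.

Replacing the factors of $N_n$ one at a time by $I+\zeta\Sigma_n$ changes the
product by at most $K\zeta n^2\Gamma\le9KB\Gamma$. Hence, for a constant
$C_2\ge3$,
\[
\|Z_n-(I+\zeta\Sigma_n)^n\|\le\Lambda:=C_2\Delta(B).
\]
This holds in all blocks with probability at least $1-1/T$.

\paragraph{Chaining the blocks.}
Rescaling a multiplier does not change the output, so for block $\ell$ take
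\[
\Mh_\ell=\frac{Z_n}{(1+\zeta\sigma^2)^n},\qquad
M_\ell=\Bigl(\frac{I+\zeta\Sigma_n}{1+\zeta\sigma^2}\Bigr)^n .
\]
Then $\|\Mh_\ell-M_\ell\|\le\Lambda$. The leading eigenspace of $M_\ell$ is
the target at the end of the block. Its trailing eigenvalues equal $1$, and its
leading ones are at least
\[
\Bigl(1+\frac1{2(B+\bar s)}\Bigr)^{B-1}\ge\frac85,
\]
because $B\ge c_0^{-2}$ is large and $e^{1/2}>8/5$. We apply
Theorem~\ref{thm:amp} conditionally on the data, with $(1,3/5)$ in place of
$(\sigma^2,\delta)$ and with $\tau=T$. By~\eqref{eq:drift} we may take
$\eta=3\Delta(B)$, and $\epsilon=\frac{20}3C_2\Delta(B)$ lies between $5\eta$
and $1/10$. Since $E_L=U_T$, we obtain~\eqref{eq:upper}. \qed

\section{Discussion}\label{app:discussion}

The two examples below explain the wording of our statements. The proofs above
do not use them.

\paragraph{On the noise law.}
The proof of~\cite[Theorem~1]{BJSY} bounds the worst case over sub-Gaussian
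laws by restricting to Gaussian noise, and it counts the drifting steps
without rounding up. The rounding matters when $\nu\ll\gamma^2$, and in that
range Gaussian noise does not always suffice. Take $k=1$ and $p=3$, fix
$\delta>\Gamma>0$, and output the line through $x_T$. With Gaussian noise the
error is at most $\min\{1,\sigma\|\xi'\|/(\sqrt\delta\,|\xi|)\}$, where
$\xi\in\R$ and $\xi'\in\R^2$ are independent standard Gaussians. Since
$\min\{1,y\}\le y^{3/4}$, its expectation is $O(\sigma^{3/4})$ as
$\sigma\to0$, whereas $(\gamma\nu)^{1/3}$ has order $\sigma^{2/3}$. The second
case of Appendix~\ref{app:lower} establishes the bound in this range by using
another admissible law.

\paragraph{On the number of blocks.}
The proofs in~\cite[Appendices~F and~H]{BJSY} also produce the prefactor
$T\sqrt{pk}$, and they absorb it by requiring logarithmically many blocks.
Some such requirement is needed for~\eqref{eq:rate}. Take Gaussian noise and
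\[
k=\mu=\delta=\sigma=1,\quad A_t=e_1,\quad \Gamma=p^{-4},\quad B=p^3,\quad
L=\lfloor\tfrac14\log_3p\rfloor,\quad T=LB,
\]
and let $p\to\infty$. Then $B=\tilde\Theta(B_*)$, and the right side
of~\eqref{eq:rate} tends to $0$. By Lemma~\ref{lem:conc}, with probability
tending to $1$ every $\Mh_\ell$ has spectrum in $[3/4,9/4]$, so $F$ has
condition number at most $3^L\le p^{1/4}$. Given $F$, the variable
$e_1^\top FG$ is centered Gaussian with variance at most $\|F\|^2$, while
$\|FG\|\ge s_p(F)\|G\|$. The overlap $|e_1^\top FG|/\|FG\|$ is thus
$O(p^{-1/4})$ in probability, and the error tends to $1$.

\end{document}
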